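\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Strong Gaussian approximations below the logarithmic rate\\ via random multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Partial sums of iid non-Gaussian random variables cannot be coupled with a Gaussian random walk at distance $o(\log n)$, and data-dependent multipliers are usually regarded as a further source of error.
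We show that multipliers can instead remove the logarithm.
For bounded summands with a known and mildly regular distribution, we construct predictable multipliers whose average mean squared distance from one is at most $\varepsilon$, such that the weighted partial sums stay within $C\log(1/\varepsilon)$ of a Gaussian random walk, almost surely and for all time.
This order is optimal.
In particular, multipliers which converge to one in average mean square can achieve every diverging rate, however slow, but not a bounded error.
\end{abstract}

\section{Introduction}

The theorem of Koml\'os, Major and Tusn\'ady (1975, 1976), KMT for short, couples iid standardized random variables $X_t$ having an exponential moment with iid standard normal $Y_t$, such that $\sum_{t=1}^n (X_t-Y_t)=\mathcal{O}(\log n)$ almost surely.
By a result of B\'artfai (1966), the error is $o(\log n)$ only if the $X_t$ are normal.
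The reason is that sums over windows of length $c\log n$ reveal the whole large deviation rate function (Erd\H{o}s and R\'enyi, 1970).
Later work has therefore aimed to retain the rates of the scalar iid case in more general situations.
We refer to Zaitsev (2013) for random vectors, to Berkes et al.\ (2014) and the recent preprint arXiv:2612.25775 for time series, and to Waudby-Smith et al.\ (2025) for bounds which are uniform in the distribution.

Building on Mies and Steland (2023), Mies (2024) studies the weighted sums $\sum_{t\le n}\hat g_tX_t$, where the multiplier $\hat g_t$ may depend on the past and is close to a deterministic $g_t$ in the sense that
\[
\Lambda_n^2=\sum_{t=1}^n \EE|\hat g_t-g_t|^2=o(n).
\]
There the multipliers are given, and $\Lambda_n$ is added to the error bound for deterministic weights.
In this article, we take $g_t=1$ and ask the opposite question: if the multipliers may be chosen, by how much can they \emph{reduce} the error?
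For bounded $X_t$, under mild regularity conditions, the answer has two parts:
\begin{itemize}
\item[(i)] Suitable predictable multipliers keep the error below a non-random constant for all time.
\item[(ii)] Under the constraint $\Lambda_n\le\lambda$, where $1\le\lambda\le\sqrt n$, the smallest error up to time $n$ is of order $\log(n/\lambda^2)$, up to an additive constant. The upper bound holds with probability one.
\end{itemize}
Thus the condition $\Lambda_n=o(\sqrt n)$ of Mies (2024) marks exactly the point at which a bounded error becomes impossible.

Random weights have been used by Cs\"org\H{o} and Nasari (2015) to improve the normal approximation of a single statistic.
We are not aware of an earlier result in which they improve on the KMT rate.
Our proof of (ii) starts from the dyadic construction of KMT.
The main work is to eliminate its exceptional event, and to keep errors from accumulating over time.

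\paragraph{Notation}
We write $\gamma_d$ for the standard normal distribution on $\R^d$, and $\phi,\Phi$ for the density and distribution function of $\gamma=\gamma_1$.
The Euclidean norm is $|\cdot|$, and $|\mu|$ is the total mass of a measure $\mu$.
By $W_\infty(\mu,\nu)\le r$ we mean that $\mu$ and $\nu$ have a coupling at distance at most $r$ almost surely.
For a finite or infinite sequence $y$, let $\|y\|_*=\sup_k|\sum_{t\le k}y_t|$.
A \emph{Gaussian sequence} consists of iid standard normal variables.
Constants $c,C>0$ depend only on the law of $X_1$ and may change from line to line.

\section{Tracking a martingale with random multipliers}

Throughout, $X,X_1,X_2,\ldots$ are iid with $\EE X=0$, $\EE X^2=1$ and $b=\operatorname{ess\,sup}|X|<\infty$.
With a random seed $\epsilon_0\sim U(0,1)$ independent of the data, we require that
\begin{equation}
\text{$\hat g_t$ is a measurable function of $(\epsilon_0,X_1,\ldots,X_{t-1})$.}\tag{A.M}\label{AM}
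\end{equation}
This is the measurability condition of Mies (2024) with lag one.
We write $\hat gX$ for the sequence $(\hat g_tX_t)_t$, and $\Lambda_n^2=\sum_{t\le n}\EE(\hat g_t-1)^2$.
Gaussian sequences are defined on an enlarged probability space where necessary.

For a finite centered measure $\mu$ with a second moment, define the potential
\[
K_\mu(x)=\int (y-x)_+\,\mu(dy)\quad (x\ge0),\qquad K_\mu(x)=\int (x-y)_+\,\mu(dy)\quad (x<0).
\]
Then $K_\mu''=\mu-|\mu|\delta_0$ in the sense of distributions, and $\int K_\mu=\frac12\int y^2\mu(dy)$.
The following identity shows how a bet on $X$ can imitate a step with a different distribution.

\begin{proposition}\label{prop:identity}
Let $g\not\equiv0$ be square integrable and independent of $X$, let $Q$ be the law of $gX$, and let $\pi$ be the probability density proportional to $K_Q$.
Let $\nu$ be a centered distribution with $K_\nu\le K_Q$.
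Independently of $(g,X)$, draw $U\sim\pi$ and $B\in\{0,1\}$ with $\PP(B=1|U)=K_\nu(U)/K_Q(U)$.
Then $U+BgX\sim\pi*\nu$.
\end{proposition}

We may thus write $U+BgX=\xi+U'$, with independent $\xi\sim\nu$ and $U'\sim\pi$, and repeat the step from $U'$.
The approximation error telescopes.

\begin{remark}
The potentials $K_\mu$ are familiar from Skorokhod embedding (Chacon and Walsh, 1976), and $\pi$ is the centered equilibrium distribution of Pike and Ren (2014).
Preserving the conditional law of a hidden state is the idea of intertwining (Rogers and Pitman, 1981).
\end{remark}

If $\nu$ has Gaussian tails, then $U$ is unbounded.
To obtain a bounded error, each large Gaussian step has to be matched by a large bet on an outcome close to $\pm b$.
We therefore suppose that, for some $c_0>0$,
\begin{equation}
\PP\big(|X|>(1-\tfrac1j)b\big)\ge e^{-c_0j},\qquad j=1,2,\ldots\tag{A.1}\label{A1}
\end{equation}
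This holds if $X$ takes finitely many values, or if $|X|$ has a density which vanishes at most polynomially at $b$.

\begin{definition}
Let $\mathcal C(D)$ be the class of centered distributions $\nu$ with $W_\infty(\nu,\gamma)\le D$.
A sequence $(\xi_t)$, adapted to a filtration $(\F_t)$, is \emph{$D$-admissible} if there are $\F_{t-1}$-measurable labels $\theta_t\in\R\cup\{*\}$ such that the law of $\xi_t$ given $\F_{t-1}$
\begin{itemize}
\item is the law of $X$ scaled by $\theta_t$, if $\theta_t\in\R$ (a \emph{plain} step),
\item belongs to $\mathcal C(D)$, if $\theta_t=*$ (a \emph{free} step).
\end{itemize}
\end{definition}

As $\mathcal C(D)$ is closed under mixtures, we may always take $\F_{t-1}$ to be generated by $(\theta_s,\xi_s)_{s<t}$ and $\theta_t$.
Hence admissibility is a property of the law of $(\theta,\xi)$.

\begin{theorem}\label{thm:track}
Let \eqref{A1} hold, and let $(\theta,\xi)$ be $D$-admissible for some $D\ge1$.
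Then there exist multipliers satisfying \eqref{AM} and a copy of $(\theta,\xi)$ such that $\|\hat gX-\xi\|_*\le CD$ almost surely.
Moreover, $\hat g_t=\theta_t$ at plain steps, and $\EE(\hat g_t^2\one_{\theta_t=*})\le CD^2\,\PP(\theta_t=*)$.
\end{theorem}

Taking all steps to be free and standard normal gives the first part of the next result.

\begin{theorem}\label{thm:bounded}\
\begin{itemize}
\item[(i)] Under \eqref{A1}, there exist multipliers satisfying \eqref{AM}, with $\EE\hat g_t^2\le C$, and a Gaussian sequence $Y$ such that $\|\hat gX-Y\|_*\le C$ almost surely.
\item[(ii)] Without \eqref{A1}, one can still achieve $\sum_{t\le n}(\hat g_tX_t-Y_t)=\mathcal{O}(\sqrt{\log n})$ almost surely.
\item[(iii)] There is a bounded distribution for which the conclusion of (i) fails for every $C$.
\end{itemize}
\end{theorem}

\section{Strong approximation with few free steps}

The multipliers of Theorem \ref{thm:bounded} are far from one.
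To make $\Lambda_n$ small, we need an admissible sequence which is close to a Gaussian sequence although nearly all of its steps are plain.
As in the first KMT paper, we impose a regularity condition:
\begin{equation}
\text{$X$ is lattice valued or has a bounded density.}\tag{A.2}\label{A2}
\end{equation}
In this section, \eqref{A2} is in force and $N=2^J$ is sufficiently large.

The KMT coupling on $\{1,\ldots,N\}$ has error $\mathcal O(J)$ outside an exceptional event.
The first step removes that event by switching to Gaussian steps when the data look atypical.

\begin{lemma}\label{lem:block}
There exist a $1$-admissible sequence $\xi_1,\ldots,\xi_N$ and a Gaussian sequence $Y_1,\ldots,Y_N$ with $\|\xi-Y\|_*\le CJ$ almost surely.
The steps are plain, with $\theta_t=1$ and $\xi_t=X_t$, up to a random time, and free afterwards.
With probability at least $1-C/N$, all steps are plain and $\sum_{t\le N}Y_t$ is the randomized Gaussian quantile transform of $\sum_{t\le N}X_t$.
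\end{lemma}

If such blocks are concatenated, their terminal errors add up.
A terminal error with conditional mean zero can be paid off by a single free step.
However, the skewness of $X$ produces a conditional mean of order one.
The second step cancels it by letting the scale of one block depend on the sum of the previous block.

\begin{lemma}\label{lem:skew}
There exist a $1$-admissible sequence $\xi_1,\ldots,\xi_{2N}$ and a Gaussian sequence $Y_1,\ldots,Y_{2N}$ such that $\|\xi-Y\|_*\le CJ$ almost surely, $|\theta_t-1|\le C\sqrt{J/N}$ at plain steps, and a free step occurs with probability at most $C/N$.
Moreover, for $\Delta=\sum_{t\le 2N}(Y_t-\xi_t)$ and $\F=\sigma(\theta_t,\xi_t:t\le 2N)$,
\[
\EE\,|\EE(\Delta|\F)|\le CN^{-c}.
\]
\end{lemma}

The third step makes the terminal error exactly zero, using a long run of free steps which is needed only with small probability.
The construction may then be repeated indefinitely.

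\begin{proposition}\label{prop:scheme}
There exist an infinite $CJ$-admissible sequence $\xi$ and a Gaussian sequence $Y$ such that $\|\xi-Y\|_*\le CJ$ almost surely, $|\theta_t-1|\le C\sqrt{J/N}$ at plain steps, and $\sum_{t\le n}\PP(\theta_t=*)\le CnN^{-c}$ for all $n$.
\end{proposition}

\section{The optimal rate}

Applying Theorem \ref{thm:track} to the sequence of Proposition \ref{prop:scheme} yields the upper bound in our main result.

\begin{theorem}\label{thm:main}\
\begin{itemize}
\item[(i)] Let \eqref{A1} and \eqref{A2} hold.
For each $\varepsilon\in(0,\frac12]$, there exist multipliers satisfying \eqref{AM} and a Gaussian sequence $Y$ such that $\Lambda_n^2\le\varepsilon n$ for all $n$, and
\[
\sup_{n\ge1}\Big|\sum_{t=1}^n(\hat g_tX_t-Y_t)\Big|\le C\log\frac1\varepsilon\qquad\text{almost surely.}
\]
\item[(ii)] Let $\hat g_t$ be arbitrary random variables and let $Y$ be a Gaussian sequence.
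If $\max_{k\le n}|\sum_{t\le k}(\hat g_tX_t-Y_t)|\le x$ with probability at least $\frac12$, then
\[
x\ge c\log\frac{n}{1+\Lambda_n^2}-C.
\]
\end{itemize}
\end{theorem}

Let $x_n(\lambda)$ be the infimum of the values $x$ in (ii), taken over all couplings and all multipliers with \eqref{AM} and $\Lambda_n\le\lambda$.
Under \eqref{A1} and \eqref{A2}, the two bounds, with $\varepsilon=\lambda^2/(2n)$, give
\[
1+x_n(\lambda)\;\asymp\;1+\log\frac{n}{\lambda^2},\qquad\text{uniformly in }1\le\lambda\le\sqrt n .
\]
In particular, the KMT order persists whenever $\Lambda_n\le n^{1/2-c}$, and the error diverges whenever $\Lambda_n=o(\sqrt n)$.
Nothing more can be deduced from the latter condition.

\begin{corollary}\label{cor:slow}
Let \eqref{A1} and \eqref{A2} hold, and let $0\le r_n\uparrow\infty$.
There exist multipliers satisfying \eqref{AM} and $\Lambda_n=o(\sqrt n)$, and a Gaussian sequence $Y$, such that almost surely $|\sum_{t\le n}(\hat g_tX_t-Y_t)|\le C+r_n$ for all $n$.
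\end{corollary}

\begin{remark}
A lag $L$ in \eqref{AM} can be accommodated by running independent constructions on the residue classes modulo $L$, which multiplies the error bound by $L$.
Random vectors with independent coordinates can be treated with diagonal multipliers.
We do not treat serial dependence or general random vectors.
Note also that our multipliers depend on the law of $X$.
\end{remark}

\section{Example: sequential boundary crossing}

Suppose that a null hypothesis specifies the law of $X$, subject to \eqref{A1} and \eqref{A2}, and that we monitor $\widetilde S_n=\sum_{t\le n}\hat g_tX_t$.
For a boundary $u=(u_n)$, let $\alpha(u)$ be the probability that $|Y_1+\dots+Y_n|\ge u_n$ for some $n$.
With the multipliers of Theorem \ref{thm:main} and $D=C\log(1/\varepsilon)$,
\[
\alpha(u+D)\;\le\;\PP\big(|\widetilde S_n|\ge u_n\text{ for some }n\big)\;\le\;\alpha(u-D).
\]
There is no additive remainder, and the same shift $D$ serves all boundaries, horizons and significance levels.
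No constant $D$ has this property for the unweighted sums, as the boundary $u_n=2bn$ shows.

The multipliers need not cost any local power.
By Doob's inequality, $\EE\max_{k\le n}|\sum_{t\le k}(\hat g_t-1)X_t|^2\le4\varepsilon n$.
If $\varepsilon=\varepsilon_n\to0$, the weighted and unweighted partial sums thus differ by $o_P(\sqrt n)$ under the null hypothesis, and hence under all contiguous alternatives.

\section*{Proofs}

Every random draw below uses fresh independent randomness.
To verify \eqref{AM}, it suffices to construct $(\hat g_t,X_t)$ sequentially, with $X_t$ independent of all variables drawn before it, including $\hat g_t$.
Indeed, the same joint law results from sampling $\hat g_t$ conditionally on $(\hat g_s,X_s)_{s<t}$, using independent uniform variables extracted from $\epsilon_0$.
All other variables can then be attached through their conditional distribution.

\subsection*{Proof of Proposition \ref{prop:identity}}

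If $H$ is a linear combination of potentials, then
\begin{equation}
H*(Q-\delta_0)=H*K_Q''=K_Q*H''.\label{eq:commute}
\end{equation}
Write $\pi=aK_Q$.
On $\{B=1\}$, the variable $U$ has the sub-probability density $aK_\nu$.
Hence $U+BgX$ has density $\pi+aK_\nu*(Q-\delta_0)=\pi+\pi*(\nu-\delta_0)=\pi*\nu$.

\subsection*{Proof of Theorem \ref{thm:track}}

Let $h=h_0D$ for a large constant $h_0\ge5$, and put $I_j=(jh,(j+1)h]$ and $p_j=e^{-j^2h^2/2}$.
As $p_{j+1}/p_j=e^{-(j+1/2)h^2}$, all comparisons between the $p_j$ below hold once $h_0$ is large.
Let $\mathcal A$ be the class of centered distributions on $[-20h,20h]$.
Statements about the positive half-line are to be mirrored on the negative one.

\underline{Matching the tails:}
Fix $\nu\in\mathcal C(D)$.
Comparison with $\gamma$ gives
\[
p_{j+1}\le\nu(I_j)\le\nu((jh,\infty))\le p_{j-1},\qquad j\ge1.
\]
Define the measure of large bets and the measure of their outcomes by
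\[
\omega=\sum_{j\ge30}p_{j-5}\big(\delta_{(j+1)h/b}+\delta_{-(j+1)h/b}\big),\qquad \rho=\int\PP(gX\in\cdot\,)\,\omega(dg).
\]
Then $|\omega|\le\frac14$ and $\int g^2\omega(dg)\le1$.
By \eqref{A1},
\[
p_{j-4}\le p_{j-5}e^{-c_0(j+1)}\le\rho(I_j)\le2p_{j-5},\qquad j\ge30.
\]
Let $\rho_j$ be $\rho$ restricted to $I_j$ and normalized.

We construct $\alpha_y\in\mathcal A$, $y\in\R$, such that $\tilde\nu=\int\delta_y*\alpha_y\,\nu(dy)$ has the same tails as $\rho$.
For $|y|\le32h$, let $\alpha_y=\alpha^*=\frac12(\delta_{-20h}+\delta_{20h})$.
For $y\in I_j$ with $j\ge32$, and a parameter $\vartheta_j\in[0,\frac1{10}]$, let
\[
\delta_y*\alpha_y=\vartheta_j\rho_{j+8}+a_-(y)\rho_{j-2}+a_+(y)\rho_{j+2},
\]
where $a_\pm(y)$ are chosen to give mass one and mean $y$.
Relative to $y$, the three components have means in $[7h,9h]$, $[-3h,-h]$ and $[h,3h]$.
Hence $a_\pm(y)$ are unique, lie in $[0,1]$, and are affine in $\vartheta_j$ with slopes at most $6$ in modulus.
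We require that
\[
\vartheta_j\,\nu(I_j)=\rho(I_{j+8})-\int_{I_{j+10}}a_-\,d\nu-\int_{I_{j+6}}a_+\,d\nu,\qquad j\ge32.
\]
The right-hand side lies between $p_{j+4}-p_{j+9}-p_{j+5}\ge0$ and $2p_{j+3}\le\nu(I_j)/10$.
After division by $\nu(I_j)$, it defines a self-map of the set of sequences in $[0,\frac1{10}]$, with Lipschitz constant at most $\sup_j12p_{j+5}/p_{j+1}<1$ in the supremum norm.
Thus there is a unique solution, which is measurable in $\nu$.
For this solution, $\tilde\nu\ge\rho$ on $(40h,\infty)$ and $\tilde\nu=\rho$ on $(52h,\infty)$.

Now let $\alpha\in\mathcal A$ be arbitrary and put
\[
H=K_{\tilde\nu}-K_\alpha-K_\rho .
\]
Then $H(x)=0$ for $x\ge52h$, and $H(x)\ge0$ for $x\ge40h$.
For $0\le x\le40h$, we use $K_\alpha\le K_{\alpha^*}$ and the bounds
\begin{align*}
K_{\tilde\nu}(x)-K_{\nu*\alpha^*}(x)&\ge-40h\,\nu(|y|>32h)\ge-80hp_{31},\\
K_{\nu*\alpha^*}(x)-K_{\alpha^*}(x)&=(K_\nu*\alpha^*)(x)\ge\tfrac12K_\nu(x-20h)\ge\tfrac12hp_{22},\\
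K_\rho(x)&\le K_\rho(0)\le62hp_{25}.
\end{align*}
The second line uses $|x-20h|\le20h$ and $\nu(\pm I_{21})\ge p_{22}$.
It follows that $H\ge0$ everywhere.

\underline{One free step:}
The function $H+K_\alpha$ vanishes outside $[-52h,52h]$ and is at most $K_{\tilde\nu}(0)\le Ch$.
Let $Q$ be the law of $\pm\Gamma X$ with a fair sign, and let $\pi=2\Gamma^{-2}K_Q$.
Since $K_Q(x)\ge\frac12(\Gamma\,\EE|X|-|x|)$, we can fix $\Gamma=CD$, independently of $\nu$ and $\alpha$, such that $H+K_\alpha\le\frac34K_Q$.
By \eqref{eq:commute},
\[
K_Q*\alpha=K_Q+K_\alpha*(Q-\delta_0)\ge K_Q-K_\alpha\ge|\omega|K_Q+H.
\]
Given $U\sim\pi*\alpha$, we may therefore draw
\[
g\sim\frac{\omega}{|\omega|}\ \text{ with probability }\frac{|\omega|K_Q(U)}{(K_Q*\alpha)(U)},\qquad
g=\pm\Gamma\ \text{ with probability }\frac{H(U)}{(K_Q*\alpha)(U)},
\]
and set $g=0$ otherwise.
Then $\EE g^2\le1+\Gamma^2$, and by \eqref{eq:commute} the law of $U+gX$ is
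\[
\pi*\alpha+\pi*(\rho-|\omega|\delta_0)+2\Gamma^{-2}H*(Q-\delta_0)=\pi*(\alpha+K_\rho''+H'')=\pi*\tilde\nu.
\]
This is the law of $\xi+U'$, where $\xi\sim\nu$ and $U'$ has the conditional law $\pi*\alpha_\xi$.
Drawing $(\xi,U')$ conditionally on its sum, we obtain $U+gX=\xi+U'$.

\underline{Iteration:}
Start with $U_0\sim\pi$.
Suppose that, given $(\theta_s,\xi_s)_{s<t}$, the law of $U_{t-1}$ is $\pi*\alpha$ for some $\alpha\in\mathcal A$.
Draw $\theta_t$ from its prescribed law given this history, which leaves the conditional law of $U_{t-1}$ unchanged.
At a plain step, put $\hat g_t=\theta_t$, $\xi_t=\theta_tX_t$ and $U_t=U_{t-1}$.
At a free step, apply the construction above, with $\nu$ the prescribed conditional law of $\xi_t$.
In both cases $\xi_t$ has the prescribed conditional law, and the hypothesis on $U$ is reproduced.
Finally, $|\sum_{t\le n}(\hat g_tX_t-\xi_t)|=|U_n-U_0|\le2\Gamma b+20h\le CD$.

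\subsection*{Proof of Theorem \ref{thm:bounded}}

Part (i) is a special case of Theorem \ref{thm:track}.

For (ii), let $g=Z/\EE|X|$ with $Z\sim\gamma$.
Then $gX$ has the law of $Z|X|/\EE|X|$, so $K_\gamma\le K_Q$ by Jensen's inequality.
Iterating Proposition \ref{prop:identity} gives $\sum_{t\le n}(\hat g_tX_t-Y_t)=U_n-U_0$, where $U_n\sim\pi$ is independent of $Y_1,\ldots,Y_n$.
As $\pi$ has sub-Gaussian tails, the Borel--Cantelli lemma applies.

For (iii), the scale of $X$ is irrelevant.
Let $X$ be symmetric with $\PP(|X|=x_i)=q_i$, where $x_i=1-2^{-i}$, $i\ge1$.
Put $r_i=x_{i+1}/x_i$, choose $\vartheta_i\in(1-r_i^{-2},r_i^2-1)$, and let $q_{i+1}=e^{-\vartheta_iy_i^2/2}$.
Here $y_i$ increases so fast that $q_1\ge\frac12$ and $\sum_{j\ge i+2}q_j\le e^{-y_i^2}$.

Suppose that $|\hat g_1X_1-Y_1|\le i$ almost surely, and let $G(s)=\PP(|\hat g_1|\ge s)$.
By independence, $q_jG(s)\le e^{-(sx_j-i)^2/2}$ whenever $sx_j\ge i$.
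For $y=y_i$, this yields
\begin{align*}
\PP(|Y_1|\ge y+i)&\le G(y/x_i)+q_{i+1}G(y/x_{i+1})+e^{-y^2}\\
&\le q_{i+1}^{-1}e^{-(r_iy-i)^2/2}+q_{i+1}q_i^{-1}e^{-(y/r_i-i)^2/2}+e^{-y^2}.
\end{align*}
Since $r_i^2-\vartheta_i>1$ and $r_i^{-2}+\vartheta_i>1$, the inequality is false if $y_i$ is large enough in terms of $i$ and $y_{i-1}$.
A recursive choice of the $y_i$ thus excludes every bound $i$.

\subsection*{Proof of Lemma \ref{lem:block}}

We repeatedly use the following consequence of Gaussian isoperimetry, together with the bound $\|y\|_*\le\sqrt d\,|y|$ for $y\in\R^d$.

\begin{lemma}\label{lem:iso}
Let $\mu=f\gamma_d$ be a probability measure and let $L=\log(\sup f/\inf f)$.
Then $W_\infty(\mu,\gamma_d)\le C\min(L,\sqrt L)$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
By Strassen (1965), $W_\infty(\mu,\gamma_d)\le r$ holds if $\mu(A)\le\gamma_d(A^r)$ for all closed sets $A$, where $A^r$ is the closed $r$-neighborhood.
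If $\gamma_d(A)=\Phi(x)$, then $\gamma_d(A^r)\ge\Phi(x+r)$ by Borell (1975).
The function $l(x)=\log(\Phi(x)/\Phi(-x))$ satisfies $l'(x)\ge c(1+|x|)$, so $l(x+r)\ge l(x)+c(r+r^2)$.
The log-odds of $\mu(A)$ are at most $l(x)+L$, which proves the claim.
\end{proof}

\underline{The KMT kernel:}
A \emph{block} is a set $B=\{(i-1)m+1,\ldots,im\}\subseteq\{1,\ldots,N\}$, where $m=|B|$ is a power of two.
Its halves are $B'$ and $B''$.
Let $S_B=\sum_{t\in B}X_t$, with distribution function $F$, and let $\widetilde S_B=S_{B'}-S_{B''}$.
With an independent uniform variable $\upsilon_B$, the randomized quantile transform of $S_B$ is $\sqrt m\,z_B$, where
\[
\Phi(z_B)=F(S_B-)+\upsilon_B\big(F(S_B)-F(S_B-)\big).
\]
Define $w_B$ in the same way from the conditional distribution function of $\widetilde S_B$ given $S_B$, using another uniform variable.
Then $(z_B,w_B)\sim\gamma_2$.
The $w_B$ of nested blocks are independent, because those of larger blocks depend on the data in $B$ only through $S_B$.

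Lemma 1 of Koml\'os et al.\ (1975) states that
\begin{align*}
|S_B-\sqrt m\,z_B|&\le C(1+S_B^2/m)&&\text{if }|S_B|\le cm,\\
|\widetilde S_B-\sqrt m\,w_B|&\le C(1+S_B^2/m+\widetilde S_B^2/m)&&\text{if }|S_B|,|\widetilde S_B|\le cm.
\end{align*}
It requires that $X$ be lattice valued, or that some power of $u\mapsto|\EE e^{(s+iu)X}|$ be integrable for small $s$.
The latter holds for a bounded density with compact support, by Plancherel's theorem.

Hoeffding's inequality gives $|S_B|\le C\sqrt m(1+|z_B|)$.
Applied conditionally on the unordered pairs $\{X_t,X_{t+m/2}\}$, $t\in B'$, it also gives $|\widetilde S_B|\le C\sqrt m(1+|w_B|)$.
Put
\[
\zeta_B=(z_{B'},z_{B''}),\qquad\zeta_B^*=\tfrac1{\sqrt2}(z_B+w_B,\,z_B-w_B).
\]
Both vectors approximate $\sqrt{2/m}\,(S_{B'},S_{B''})$.
For $1+r\le c\sqrt m$, we conclude that
\begin{align}
|S_B-\sqrt m\,z_B|&\le C(1+r^2)&&\text{if }|z_B|\le r,\label{eq:kmt1}\\
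|\widetilde S_B-\sqrt m\,w_B|+\sqrt m\,|\zeta_B^*-\zeta_B|&\le C(1+r^2)&&\text{if }|\zeta_B|\wedge|\zeta_B^*|\le r.\label{eq:kmt2}
\end{align}
As $S_{B'}$ and $S_{B''}$ are functions of $\zeta_B$, the vector $\zeta_B^*$ is a function of $\zeta_B$ and the two uniform variables of $B$.
This defines a Markov kernel $P_m$ on $\R^2$ which preserves $\gamma_2$.

\underline{Localizing the kernel:}
Let $R^2=10J$, and let $m_0\in[C_1R^2,2C_1R^2)$ be a power of two, for a large constant $C_1$.
For $m>m_0$, we construct a kernel $\widetilde P_m:\zeta\mapsto\zeta^*$ which preserves $\gamma_2$, equals $P_m$ for $|\zeta|\le R$, is the identity for $|\zeta|>4R$, and satisfies
\begin{equation}
|\zeta^*-\zeta|\le Cm^{-1/2}(1+|\zeta|^2),\qquad|\zeta^*-\zeta|\le\tfrac1{10}(1+|\zeta^*|).\label{eq:move}
\end{equation}

First apply $P_m$ with probability $\chi(\zeta)=1\wedge(3-|\zeta|/R)_+$, and otherwise leave $\zeta$ unchanged.
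For $\zeta\sim\gamma_2$, the result has density $1+e$ with respect to $\gamma_2$, where
\[
e(x)=\EE\big(\chi(\zeta_B)-\chi(\zeta_B^*)\,\big|\,\zeta_B^*=x\big).
\]
By \eqref{eq:kmt2}, either both values of $\chi$ vanish, or $|\zeta_B^*-\zeta_B|\le\eta:=CR^2m^{-1/2}\le R/4$.
Hence $|e|\le\eta/R$, and $e$ vanishes outside the annulus $\mathbb A=\{\frac32R\le|x|\le4R\}$.

Under $\gamma_2(\cdot|\mathbb A)$, radius and angle are independent.
The angle is uniform, and hence a Lipschitz image of $\gamma$.
The radius has a density $e^{-V}$ with $V''\ge1$ on an interval, and hence is a $1$-Lipschitz image of $\gamma$ (Caffarelli, 2000).
So $\gamma_2(\cdot|\mathbb A)$ is the image of $\gamma_2$ under a $CR$-Lipschitz map.
Pulling $1+e$ back along this map and applying Lemma \ref{lem:iso}, we restore the law $\gamma_2$ by a second move, within $\mathbb A$ and of length at most $C\eta$.

Inputs with $|\zeta|\le R$ or $|\zeta|>4R$ are not affected by the second move.
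This gives the first bound in \eqref{eq:move}.
The second bound follows for large $C_1$, since only points with $|\zeta|\le4R$ move.

\underline{The construction:}
Blocks of length $m_0$ are called \emph{leaves}, and longer blocks are called \emph{inner}.
We process the leaves from left to right, and each inner block as soon as both of its halves have been processed.
Every block $B$ receives a vector $Y^B\in\R^B$.
The procedure is initially \emph{running}, and once \emph{stopped} it remains so.
The \emph{start} of $B$ is the moment just before its first leaf is processed.

Let $B$ be a leaf.
If the procedure is stopped at its start, let $(\xi_t)_{t\in B}=Y^B$ be free standard normal steps.
Otherwise, put $p=N^{-2}$ and $G=\{y\in\R^{m_0}:\|y\|_*\le m_0\}$, so that $\gamma_{m_0}(G^c)\le2e^{-m_0/2}\le p/4$, and toss a coin:
\begin{itemize}
\item With probability $1-p$, take the plain steps $\xi_t=X_t$, and draw $Y^B$ from $\gamma_{m_0}$ conditioned on the sum $\sqrt{m_0}\,z_B$.
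If $Y^B\notin G$, redraw it from $\gamma_{m_0}(\cdot|G)$ and stop.
\item With probability $p$, stop and take free standard normal steps $\xi_t$.
Then couple them, by Lemma \ref{lem:iso}, with a vector $Y^B$ whose density with respect to $\gamma_{m_0}$ is
$p^{-1}\big(1-(1-p)\one_G/\gamma_{m_0}(G)\big)\in[\frac34,p^{-1}]$.
\end{itemize}
The mixture of the two cases gives $Y^B\sim\gamma_{m_0}$.
On $B$, the norm $\|\xi-Y^B\|_*$ is at most $(b+1)m_0$ in the first case, and at most $C\sqrt{m_0J}$ in the second.
Both bounds are $\mathcal O(J)$.

Let $B$ be an inner block, and let $y$ be the concatenation of $Y^{B'}$ and $Y^{B''}$.
With $A$ ranging over inner blocks, define
\[
\zeta=\sqrt{\tfrac2{|B|}}\Big(\sum_{B'}y_t,\sum_{B''}y_t\Big),\qquad
h_A=\frac{\sum_{A'}y_t-\sum_{A''}y_t}{\sqrt{|A|}},\qquad
\mathcal E_B=\max_{t\in B}\sum_{t\in A\subsetneq B}h_A^2 .
\]
Call $B$ \emph{active} if the procedure was running at its start, $\mathcal E_B\le R^2$, and $|\zeta|\le4R$.
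If $B$ is active, draw $\zeta^*\sim\widetilde P_{|B|}(\zeta,\cdot)$, and obtain $Y^B$ by adding a constant to each half of $y$ such that $\zeta$ becomes $\zeta^*$.
This is done even if the procedure has stopped inside $B$.
If $B$ is not active, put $Y^B=y$ and $\zeta^*=\zeta$.
Stop if $\mathcal E_B>R^2$ or $|\zeta|>R$.

If the procedure is still running after this check, then $\zeta=\zeta_B$ by induction, and we realize the draw as $\zeta^*=\zeta_B^*$.
The vector $Y^B$ then has sum $\sqrt{|B|}\,z_B$ and Haar coefficient $h_B=w_B$.

There is one more stopping rule.
After all blocks ending at time $t$ have been processed, let $A_1,A_2,\ldots$ be the maximal blocks contained in $\{1,\ldots,t\}$, and stop if $\sum_iz_{A_i}^2>R^2$.
The output is $Y=Y^{\{1,\ldots,N\}}$.

\underline{Distributions:}
The type of the steps in a leaf is decided before they are drawn, so $\xi$ is admissible.
We claim that $Y^B\sim\gamma_{|B|}$, conditionally on everything used before the start of $B$.
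This holds for leaves.
If it holds for $B'$ and $B''$, then $y$ is conditionally standard normal.
So $\zeta$ is independent of the two halves centered at their own means, and these determine $\mathcal E_B$.
Given the centered halves, we apply either $\widetilde P_{|B|}$ or the identity to $\zeta$, and both preserve $\gamma_2$.
This proves the claim, so $Y$ is a Gaussian sequence.

The leaves cause a stop with probability at most $2Np$.
Any other first stop requires that one of the variables $|\zeta_B|^2$, $\sum_{A\ni t}w_A^2$ or $\sum_iz_{A_i}^2$ exceed $R^2$.
There are at most $3N$ of them, and each is chi-squared with at most $J$ degrees of freedom.
As $\PP(\chi_J^2>10J)\le2^{J/2}e^{-10J/4}\le N^{-3}$, the procedure stops with probability at most $C/N$.

\underline{The almost sure bound:}
We first show that, for every $t$,
\begin{equation}
\sum_{B\ni t,\ B\text{ active}}(1+|\zeta|^2)\le CJ,\label{eq:budget}
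\end{equation}
where $\zeta$ is the input at $B$.
Let $B_1\subset\dots\subset B_k$ be all inner blocks containing $t$, up to the largest active one.
Let $s_i$ and $h_i$ be the moduli of the normalized sum and the top Haar coefficient of $Y^{B_i}$.
The output at $B_i$ thus has $|\zeta^*|^2=s_i^2+h_i^2$.

Moves at larger blocks do not change $h_i$.
Since $B_k$ is active, we get $\sum_{i<k}h_i^2\le R^2$ and $s_k^2+h_k^2\le CR^2$.
Moreover, $s_{i-1}$ is the modulus of a coordinate of the input at $B_i$.
By \eqref{eq:move},
\[
s_{i-1}\le\tfrac1{\sqrt2}(s_i+h_i)+\tfrac1{10}(1+s_i+h_i)\le\tfrac9{10}s_i+h_i+1.
\]
Taking $\ell^2$ norms yields $\sum_is_i^2\le C(R^2+J)$.
Together with \eqref{eq:move}, this proves \eqref{eq:budget}.

Let $B_0$ be the last leaf at whose start the procedure was running, and let $A_1,A_2,\ldots$ be the maximal blocks to its left.
No block to its right is active.
Hence $Y$ arises from the concatenation $Y^\circ$ of the $Y^{A_i}$, of $Y^{B_0}$ and of the remaining $\xi_t$, through the moves at the blocks containing $B_0$.
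By \eqref{eq:move} and \eqref{eq:budget}, $\|Y-Y^\circ\|_*\le CJ$.

It remains to bound $\|\xi-Y^\circ\|_*$.
By \eqref{eq:kmt1} and the last stopping rule, the terminal errors of the $A_i$ sum to at most $C\sum_i(1+z_{A_i}^2)\le CJ$.
Within a block $A=A_i$, at the end $t$ of a leaf, the Haar expansion bounds the partial sum of $X-Y^A$ by
\[
\big|S_A-\sqrt{|A|}\,z_A\big|+\sum_{t\in B\subseteq A,\ B\text{ inner}}\big|\widetilde S_B-\sqrt{|B|}\,w_B\big|\le CJ.
\]
Here we used \eqref{eq:kmt2} and \eqref{eq:budget}, as all these blocks are active.
Within a leaf, the deviation of the error from its linear interpolation is unaffected by the moves, and is at most $CJ$.
Finally, $B_0$ contributes at most $CJ$, and the later steps contribute nothing.

\subsection*{Proof of Lemma \ref{lem:skew}}

Let $\kappa=\EE X^3$, and concatenate two independent copies of the construction of Lemma \ref{lem:block}.
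Let $S_i$ and $\sqrt Nz_i$ be the sums of $\xi$ and of $Y$ over copy $i=1,2$.
We modify both sequences.

Put $\lambda=-\frac{\kappa}{3N}S_1\one\{|S_1|\le\sqrt{JN}\}$.
Multiply the plain steps of the second copy by $\theta_t=1+\lambda$, until their unweighted sum has left $[-\sqrt{JN},\sqrt{JN}]$ for the first time.
This preserves admissibility and changes the partial sums by at most $CJ$.

Let $\chi_0$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.
For $z=(z_1,z_2)$, define
\[
\psi(z)=(z_1-z_2)\chi_0(|z|/\sqrt J),\qquad v=(\partial_2\psi-z_2\psi,\ z_1\psi-\partial_1\psi).
\]
The field $\phi(z_1)\phi(z_2)v(z)$ is divergence free, so the flow of $v$ preserves $\gamma_2$.
Moreover, $|v|\le CJ$, $|\nabla v|\le C\sqrt J$, and $v_1+v_2=(z_1-z_2)^2-2$ for $|z|<2\sqrt J$.
Move $z$ along this flow for time $\kappa/(6\sqrt N)$, by adding a constant to each half of $Y$.
The new sequence is Gaussian, and its partial sums have changed by at most $CJ$.

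It remains to compute $\Delta$.
Let $\ell$ be the maximal span of $X$ in the lattice case, and $\ell=0$ otherwise.
Let $u_i=\ell(\upsilon_i-\frac12)$, where $\upsilon_i$ is the uniform variable in the quantile transform of the whole copy $i$.
Let $x_i=N^{-1/2}(\sum X_t+u_i)$, with the sum taken over copy $i$.
By the Edgeworth expansion of Esseen (1945), interpolated between the lattice midpoints if $\ell>0$, the distribution function of $x_i$ is
\[
F^\#(x)=\Phi(x)-\frac{\kappa}{6\sqrt N}(x^2-1)\phi(x)+\mathcal O(N^{-1}),\qquad\text{uniformly in }x.
\]

By Lemma \ref{lem:block} and Hoeffding's maximal inequality, the following holds with probability at least $1-CN^{-c}$: neither copy stops, neither truncation at $\sqrt{JN}$ takes effect, and $x_1^2,x_2^2\le\frac12\log N$.
On this event, $\Phi(z_i)=F^\#(x_i)$ and $\phi(x_i)\ge cN^{-1/4}$.
Inverting the expansion gives
\[
\sqrt Nz_i-S_i=u_i-\tfrac\kappa6(z_i^2-1)+\mathcal O(N^{-1/4}).
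\]
Adding the contributions of the flow and of $-\lambda S_2$, we find
\begin{align*}
\Delta&=u_1+u_2-\tfrac\kappa6(z_1^2+z_2^2-2)+\tfrac\kappa6\big((z_1-z_2)^2-2\big)+\tfrac\kappa3z_1z_2+\mathcal O(N^{-1/4})\\
&=u_1+u_2+\mathcal O(N^{-1/4}).
\end{align*}
On the same event, $s=\sgn\EE(\Delta|\F)$ coincides with a function of $X_1,\ldots,X_{2N}$ bounded by one.
The bounded centered variable $u_1+u_2$ is independent of these data.
As $|\Delta|\le CJ$ always, $\EE|\EE(\Delta|\F)|=\EE(s\Delta)\le CJN^{-c}$, and we absorb $J$ by decreasing $c$.

\subsection*{Proof of Proposition \ref{prop:scheme}}

Let $T=2N$, and take $\xi,Y,\Delta,\F$ from Lemma \ref{lem:skew}.
Then $\EE\Delta=0$ and $|\Delta|\le D_0=CJ$.
Write $Y_t=z/\sqrt T+\beta_t$, where $z\sim\gamma$, and $\beta$ is an independent standard normal vector in the hyperplane $\sum_t\beta_t=0$.
Put
\[
f=\EE(\Delta|\F),\qquad\bar f(z)=\EE(f|z),\qquad M=\sqrt{2T/\pi}.
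\]
The idea is to correlate $\F$ with the sign $\sigma$ of a sum of $T$ future Gaussian steps.
That sum has conditional mean $M\sigma$, which will offset $f$.
A small change of $Y$ then restores its independence from the future.

\underline{Moving the endpoint:}
Let $\eta=C_2D_0/\sqrt T\le1$, for a large constant $C_2$.
On an independent event $L$ of probability $\frac12$, put $z'=z$.
Otherwise, obtain $z'$ from $z$ by a Metropolis step for $\gamma$, with a proposal uniform on $[z-2\eta,z+2\eta]$.
The pair $(z,z')$ is exchangeable, and off the diagonal it has the density
\[
q(x,y)=\tfrac1{8\eta}\big(\phi(x)\wedge\phi(y)\big)\one\{|x-y|\le2\eta\}.
\]
The new terminal error $\Delta'=\Delta+\sqrt T(z'-z)$ satisfies $|\Delta'|\le CJ$.
The drift $\mu(z)=\sqrt T\,\EE(z'-z|z)$ is bounded by $CJ$.
It is also bounded by $C\sqrt T\eta^2(1+|z|)$, because a proposal is rejected with probability at most $2\eta(|z|+\eta)$.

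We next find an antisymmetric function $\Psi$ such that
\begin{equation}
\EE(\Psi(z,z')|z)=\bar f(z),\qquad|\Psi|\le M,\qquad\EE|\Psi(z,z')|\le CMN^{-c}.\label{eq:Psi}
\end{equation}
Let $I_i=((i-\frac12)\eta,(i+\frac12)\eta]$.
For $i\ne0$, let $O_i$ be the union of the cells beyond $I_i$ as seen from the origin, and let $O_0=\emptyset$.
For $x\in I_i$, define
\[
\Theta(x)=\bar f(x)\phi(x)+\frac1\eta\int_{O_i}\bar f\phi,\qquad j(x,y)=\frac{\Theta(x)}{\eta}\one\{y\in I_{i-\sgn i}\}.
\]
Set $\Psi(x,y)=(j(x,y)-j(y,x))/q(x,y)$, with $0/0=0$.

We have $\int j(x,y)\,dy=\Theta(x)$ and $\int j(y,x)\,dy=\eta^{-1}\int_{O_i}\bar f\phi$, where the case $i=0$ uses $\int\bar f\phi=0$.
This proves the first claim in \eqref{eq:Psi}.
Next, $|\Theta(x)|\le CD_0\phi(x)/\eta$, and $q(x,y)\ge c\phi(x)/\eta$ wherever $j(x,y)\ne0$.
Thus $|\Psi|\le CD_0/\eta$ with an absolute constant $C$, and this is at most $M$ for large $C_2$.
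Finally, by Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\EE|\Psi(z,z')|\le2\int|\Theta|\le\frac C\eta\,\EE\big(|\bar f(z)|(1+|z|)\big)\le\frac C\eta\sqrt{D_0\,\EE|f|}\le CMN^{-c}.
\]

\underline{The sign:}
Define
\[
a=\tfrac12\big(\Psi(z,z')+\sqrt T(z'-z)\big)+\one_L\big(2f-\bar f(z)+\mu(z)\big).
\]
Then $|a|\le M$ for large $N$, and $\EE|a|\le CMN^{-c}$.
We have $\EE(a|\F,Y)=f+\mu(z)$, and hence $\EE(a|\F)=\EE(\Delta'|\F)$.

Given $z'$, the first term of $a$ has mean $-\frac12(\bar f+\mu)(z')$ by antisymmetry, and the second has mean $\frac12(\bar f+\mu)(z')$.
Since $\beta$ is independent of $(z,z',L)$, conditioning on $\beta$ as well affects only the term $2f\one_L$.
Therefore
\begin{equation}
\EE(a|z')=0,\qquad|\EE(a|\beta,z')|\le4D_0.\label{eq:a}
\end{equation}

With conditional probability $|a|/M$, put $\sigma=-\sgn a$.
On the complementary event $\Omega_0$, let $\sigma$ be a fair sign.
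Then $M\sigma$ has conditional mean $-a$, so that
\begin{equation}
\EE(\Delta'+M\sigma|\F)=0.\label{eq:fair}
\end{equation}
By \eqref{eq:a}, $\sigma$ is uniform and independent of $z'$.
Given $(\sigma,z')$, the vector $\beta$ has the density $1-\sigma\EE(a|\beta,z')/M=1+\mathcal O(J/\sqrt T)$ with respect to its unconditional law.
Lemma \ref{lem:iso}, applied conditionally, provides a copy $\beta'$ of $\beta$ which is independent of $(\sigma,z')$ and satisfies $|\beta'-\beta|\le CJ/\sqrt T$.
Thus $Y_t'=z'/\sqrt T+\beta_t'$ is a Gaussian sequence independent of $\sigma$, with
\[
\|Y'-\xi\|_*\le CJ,\qquad\sum_{t\le T}(Y'_t-\xi_t)=\Delta'.
\]

\underline{A likely event on which the error is centered:}
Let $m_\pm=\EE(\Delta'_\pm\one_{\Omega_0}|\F)$, where $\Delta'_\pm$ are the positive and negative parts.
Put $\varrho=m_+-m_-$ and $\tau=|\varrho|/(m_+\vee m_-)\in[0,1]$.
Obtain $\Omega_1$ from $\Omega_0$ by discarding each outcome with $\varrho\Delta'>0$ with conditional probability $\tau$.
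Then $\EE(\Delta'\one_{\Omega_1}|\F)=0$.
On $\Omega_1$, $\sigma$ is still a fair sign, so \eqref{eq:fair} gives
\begin{equation}
\EE(\Delta'\one_{\Omega_1}|\F)=0,\qquad\EE\big((\Delta'+M\sigma)\one_{\Omega_1^c}\big|\F\big)=0.\label{eq:split}
\end{equation}

We have $\PP(\Omega_0^c)\le CN^{-c}$ and $\EE|\varrho|\le\EE|f|+\EE|\mu(z)|+CJ\,\PP(\Omega_0^c)\le CN^{-c}$.
If $|z|\le1/\eta$, every proposal is accepted with probability at least $e^{-4}$, which implies $\EE(|\Delta'|\,|\F,Y)\ge c$.
As $\EE(\tau|\Delta'|\one_{\Omega_0})=\EE(\tau(m_++m_-))\le2\EE|\varrho|$, it follows that
\[
c\,\EE\tau\le2\EE|\varrho|+CJ\,\PP(\Omega_0^c)+\PP(|z|>1/\eta)\le CN^{-c}.
\]
Hence $\PP(\Omega_1^c)\le\PP(\Omega_0^c)+\EE\tau\le CN^{-c}$.

\underline{Completing one round:}
Use the natural filtration of $(\theta,\xi)$ up to time $T$, and then reveal whether $\Omega_1$ has occurred.
Let $Y'_{T+1}$ be an independent standard normal variable, and take the free step
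\[
\xi_{T+1}=Y'_{T+1}+\Delta'\one_{\Omega_1}.
\]
By \eqref{eq:split}, its conditional law is in $\mathcal C(CJ)$.
On $\Omega_1$, the error is now zero and the round ends.

On $\Omega_1^c$, draw $(V_1,\ldots,V_T)$ from $\gamma_T$ conditioned on $\sgn\sum_tV_t=\sigma$, and append it to $Y'$.
Let $\G_k$ be generated by $\F$, $\Omega_1$, $\xi_{T+1}$ and $V_1,\ldots,V_k$, and include $\Delta'$ in $\G_T$.
The next $T$ steps are free, and are the increments of the martingale
\[
H_k=\EE(\Delta'+V_1+\dots+V_T\,|\,\G_k),\qquad k=0,\ldots,T.
\]
By \eqref{eq:split}, $H_0=0$ on $\Omega_1^c$.
Consequently, $\bar\sigma=\EE(\sigma|\G_0)=-\EE(\Delta'|\G_0)/M=\mathcal O(J/\sqrt T)$.

Given $\G_0$, the vector $V$ has density $1+\bar\sigma\sgn\sum_tv_t$ with respect to $\gamma_T$.
So, given $\G_k$ with $k<T$, its remaining coordinates have density $1+\mathcal O(J/\sqrt T)$ with respect to $\gamma_{T-k}$.
It follows that $|H_k-\sum_{t\le k}V_t|\le CJ$ for all $k\le T$.
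By Lemma \ref{lem:iso}, the conditional law of $V_{k+1}$ is within $W_\infty$-distance $C$ of $\gamma$, so that of $H_{k+1}-H_k$ is in $\mathcal C(CJ)$.
Since $H_T=\Delta'+\sum_tV_t$, this round also ends with error zero.

\underline{Concatenating the rounds:}
We construct infinite pairs $(\xi^{(r)},Y^{(r)})$ recursively.
Let $\xi^{(0)}=Y^{(0)}$ consist of free standard normal steps.
To obtain the pair of index $r+1$, perform one round and append an independent copy of the pair of index $r$.
On $\Omega_1$, realize the fair sign $\sigma$ as the sign of the sum of the first $T$ Gaussian variables of this copy.
This is legitimate because $\Omega_1$ is determined without the fair sign.
On $\Omega_1$, that sign affects only $\beta'$, and none of the steps $\xi_t$.
Thus the steps of the appended copy are independent of those of the round, and $\xi^{(r+1)}$ is $CJ$-admissible.

Let $V$ now denote the whole sequence $Y^{(r+1)}$ after time $T+1$.
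On $\Omega_1$ as well as on $\Omega_1^c$, given $\sigma$ and $Y'_1,\ldots,Y'_{T+1}$, it is a Gaussian sequence conditioned on $\sgn\sum_{t\le T}V_t=\sigma$.
Since $\sigma$ is uniform and independent of $Y'_1,\ldots,Y'_{T+1}$, the sequence $Y^{(r+1)}$ is Gaussian.
Each round ends with error zero, so $\|\xi^{(r)}-Y^{(r)}\|_*\le CJ$ with a constant not depending on $r$.

The laws of $(\theta^{(r)},\xi^{(r)},Y^{(r)})$ are tight in the product topology, and the law of $(\theta^{(r)}_t,\xi^{(r)}_t)_{t\le n}$ is the same for all $r\ge n$.
Any weak limit therefore consists of a $CJ$-admissible sequence, made up of iid rounds, and a Gaussian sequence.
It satisfies the closed condition $\|\xi-Y\|_*\le CJ$.

Each round has length greater than $T$, and its expected number of free steps is at most $CT/N+1+T\,\PP(\Omega_1^c)\le CTN^{-c}$.
For $n\ge T$, the first $n$ steps belong to the first $\lceil n/T\rceil$ rounds.
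For $n<T$, each of them is free with probability at most $C/N$.
In both cases, $\sum_{t\le n}\PP(\theta_t=*)\le CnN^{-c}$.

\subsection*{Proof of Theorem \ref{thm:main}}

For (i), apply Theorem \ref{thm:track} with $D=CJ$ to the sequence of Proposition \ref{prop:scheme}, and draw $Y$ from its conditional law given $(\theta,\xi)$.
Then $\|\hat gX-Y\|_*\le CJ$ almost surely, and
\[
\Lambda_n^2\le CnJ/N+CJ^2nN^{-c}\le Cn2^{-cJ}.
\]
Choose $J=\lceil C'\log(1/\varepsilon)\rceil$ with $C'$ large.

For (ii), we adapt the argument of Erd\H{o}s and R\'enyi (1970).
Let $m=\lceil2x\rceil+1$, and consider $\lfloor n/m\rfloor$ disjoint windows of length $m$.
Let $Z$ be the number of windows on which $\sum Y_t>3bm$.
Then $Z$ is binomial with success probability $p=\Phi(-3b\sqrt m)\ge e^{-Cm}$.

If the error is at most $x$, then each such window has $\sum\hat g_tX_t>3bm-2x\ge2bm$, and so contains an index with $|\hat g_t|>2$.
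Thus $\sum_{t\le n}(\hat g_t-1)^2\ge Z$ with probability at least $\frac12$.
If $\EE Z\ge16$, Chebyshev's inequality gives $\PP(Z\ge\EE Z/2)\ge\frac34$, and hence $\Lambda_n^2\ge\EE Z/8$.
In any case, $\EE Z\le16(1+\Lambda_n^2)$.
We conclude that $n\le m(1+\EE Z/p)\le e^{Cm}(1+\Lambda_n^2)$, as claimed.

\subsection*{Proof of Corollary \ref{cor:slow}}

Let $0=n_0<n_1<\dots$, and apply Theorem \ref{thm:main}(i) independently on each interval $(n_{i-1},n_i]$, with $\varepsilon=2^{-i}$.
Then $\Lambda_n^2\le\sum_i2^{-i}(n\wedge n_i-n_{i-1})_+=o(n)$, and the error up to time $n_i$ is at most $Ci^2$.
It suffices to choose $n_i$ such that $r_{n_i}\ge C(i+1)^2$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item arXiv:2612.25775 (2026). Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes. Preprint.
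\item B\'artfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess geh\"orenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. \emph{Studia Sci. Math. Hungar.}, 1:161--168.
\item Berkes, I., Liu, W., and Wu, W. B. (2014). Koml\'os--Major--Tusn\'ady approximation under dependence. \emph{Ann. Probab.}, 42:794--817.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30:207--216.
\item Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563.
\item Chacon, R. V. and Walsh, J. B. (1976). One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, pages 19--23. Springer.
\item Cs\"org\H{o}, M. and Nasari, M. M. (2015). Inference from small and big data sets with error rates. \emph{Electron. J. Stat.}, 9:535--566.
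\item Erd\H{o}s, P. and R\'enyi, A. (1970). On a new law of large numbers. \emph{J. Analyse Math.}, 23:103--111.
\item Esseen, C.-G. (1945). Fourier analysis of distribution functions. \emph{Acta Math.}, 77:1--125.
\item Koml\'os, J., Major, P., and Tusn\'ady, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I and II. \emph{Z. Wahrsch. Verw. Gebiete}, 32:111--131 and 34:33--58.
\item Mies, F. (2024). Strong Gaussian approximations with random multipliers. arXiv preprint.
\item Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. \emph{Bernoulli}, 29:3114--3140.
\item Pike, J. and Ren, H. (2014). Stein's method and the Laplace distribution. \emph{ALEA}, 11:571--587.
\item Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Ann. Probab.}, 9:573--582.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.
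\item Waudby-Smith, I., Larsson, M., and Ramdas, A. (2025). Nonasymptotic and distribution-uniform Koml\'os--Major--Tusn\'ady approximation. arXiv:2502.06188.
\item Zaitsev, A. Yu. (2013). The accuracy of strong Gaussian approximation for sums of independent random vectors. \emph{Russian Math. Surveys}, 68:721--761.
\end{list}

\end{document}
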